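# A SHORT PROOF OF THE KALANTARI–ROSEN THEOREM ON CONCAVE QUADRATIC MINIMIZATION

Claude

*Autonomous unpublished manuscript*

We present a short proof of the convergence theorem for the branch and bound algorithm of Kalantari and Rosen. The algorithm minimizes $\psi(x,y)=-\frac12x^TQx+h^Tx+d^Ty$ over a nonempty polytope, where $Q$ is an $n\times n$ symmetric positive definite matrix, by bisecting parallelepipeds with $Q$-conjugate edges.

A single identity gives the linear convex envelope of $\psi$, its error bound $\sigma$, and its monotonicity. Two applications of the pigeonhole principle then show that $n$ successive bisections divide $\sigma$ by at least four, and that the gap between the upper and lower bounds at iteration $j$ is at most $4j^{-2/n}$ times the initial $\sigma$. One clause of the original theorem, in its 1986 report version, asserts the factor four for the gap itself. We show that this clause is false as printed, and prove it for the error bound, which is the quantity treated in the original argument.

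**Keywords:** Concave minimization, Convex envelope, Branch and bound, Bisection.

## 1. Introduction

We are concerned with the problem

$$(P):\qquad \psi^*=\min_{(x,y)\in\Omega}\ \psi(x,y),\qquad \psi(x,y)=-\tfrac12x^TQx+h^Tx+d^Ty .$$

Here $x,h\in\mathbb R^n$ and $y,d\in\mathbb R^k$, with $n\ge1$ and $k\ge0$. The matrix $Q$ is symmetric positive definite, and $\Omega\subset\mathbb R^{n+k}$ is a nonempty bounded polyhedron.

Kalantari and Rosen [7] proved that the convex envelope of $\psi$ is linear when $x$ ranges over a parallelepiped with $Q$-conjugate edges, and they built an algorithm on this fact. Their main result, Theorem 4.1 of the report version, has three parts:

- (i) the lower and upper bounds are monotone and enclose $\psi^*$;
- (ii) a contraction by a factor of four takes place every $n$ levels of the search tree;
- (iii) the gap between the bounds falls below any tolerance $\epsilon>0$, and tends to zero when $\epsilon=0$.

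We prove the envelope formula and parts (i) and (iii) in full, for any conjugate directions and any way of breaking ties. We also add an explicit rate to (iii). Part (ii) is stated in [7] for the gap, and in that form it is false. The argument given there concerns an upper bound $\sigma$ on the gap, and we prove (ii) for $\sigma$. No outside result is used.

Section 2 contains the identity and a lemma on bisection. Section 3 gives the algorithm, the convergence proof, and the counterexample.

### 1.1. Review of Previous Work

Branch and bound with convex envelopes over rectangles goes back to Falk and Soland [5]. Rosen and Pardalos [10] reduce $(P)$ to separable form. Vavasis [11] bounds the error of linear underestimators on a fixed grid (see also Del Pia [3]).

In [7] the envelope formula is first verified at the vertices. The error is then computed separately, monotonicity is taken from Falk and Hoffman [4], and the results are extended from $k=0$ to general $k$. The factor four is obtained by an induction on $n$ with a case distinction. The product (1) below appears in that paper's error computation. It is also the form of the term subtracted in the underestimator of Maranas and Floudas [9]. We follow the latter authors in using it as a definition, after which the required properties can be read from its factors.

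There are two standard routes to convergence. The first, presented by Horst and Tuy [6], extracts an infinite nested sequence of rectangles and passes to a limit. The second, due to Balakrishnan, Boyd and Balemi [1] (see also [2]), finds a rectangle of small volume and bounds its aspect ratio to conclude that it has small diameter. Neither argument supplies part (ii). The elementary observation that each bisection multiplies $\sigma$ by at most $1-\frac{3}{4n}$ also gives convergence, but misses the factor four for every $n>1$. For a related contraction estimate on simplices, see Kearfott [8].

Our proof of (iii) follows the pigeonhole plan of [1], with depth in place of volume. The main simplification is the proof of Lemma 2.1, a direct comparison that gives the exact factor four. This one step replaces the induction of [7], the limit argument of [6], and the volume and aspect ratio estimates of [1].

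## 2. Mathematical Results

Fix a basis $u_1,\dots,u_n$ of $\mathbb R^n$ with $u_i^TQu_l=0$ for $i\ne l$, and put $\lambda_i=u_i^TQu_i>0$. Write $x=\sum_i t_iu_i$, so that $t_i=u_i^TQx/\lambda_i$. A *box* is a parallelepiped

$$S=\{x:\ \bar\beta_i\le t_i\le\beta_i,\ \ i=1,\dots,n\},$$

where $\bar\beta_i\le\beta_i$. Its *weights* and its *error bound* are

$$w_i(S)=\tfrac18\lambda_i(\beta_i-\bar\beta_i)^2,\qquad \sigma(S)=\sum_{i=1}^n w_i(S).$$

Let $p=\sum_i\bar\beta_iu_i$ and $q=\sum_i\beta_iu_i$ be opposite corners of $S$. Define $\Gamma_S$ by

$$\psi(x,y)-\Gamma_S(x,y)=\tfrac12(q-x)^TQ(x-p)=\tfrac12\sum_{i=1}^n\lambda_i(\beta_i-t_i)(t_i-\bar\beta_i),\tag{1}$$

where the second equality holds by conjugacy. The terms $-\frac12x^TQx$ on the two sides cancel, leaving the affine function

$$\Gamma_S(x,y)=h^Tx+d^Ty-\tfrac12(p+q)^TQx+\tfrac12p^TQq .\tag{2}$$

This is the formula of [7, Theorems 2.3 and 3.1].

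**Theorem 2.1** Let $S$ be a box.

(a) If $x\in S$, then $0\le\psi(x,y)-\Gamma_S(x,y)\le\sigma(S)$.

(b) If $S'\subset S$ is a box and $x\in S'$, then $\Gamma_{S'}(x,y)\ge\Gamma_S(x,y)$.

(c) For any nonempty convex set $Y\subset\mathbb R^k$, the function $\Gamma_S$ is the convex envelope of $\psi$ over $S\times Y$, i.e., its largest convex underestimator there.

**Proof.** For $x\in S$, the factors $\beta_i-t_i$ and $t_i-\bar\beta_i$ in (1) are nonnegative and have sum $\beta_i-\bar\beta_i$. This gives (a). For $x\in S'$, replacing $S$ by $S'$ keeps both factors nonnegative and increases neither. This gives (b).

For (c), let $g\le\psi$ be convex on $S\times Y$, and fix $y\in Y$. At a vertex of $S$ every product in (1) vanishes, so $g-\Gamma_S\le0$ there. Since $g-\Gamma_S$ is convex, the inequality holds on all of $S$. By (2) and (a), $\Gamma_S$ is itself a convex underestimator. ■

To *bisect* a box is to choose a coordinate of largest weight and cut its interval at the midpoint. In either half, that weight is divided by four and the others are unchanged.

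**Lemma 2.1** If $S'$ arises from $S$ by $n$ successive bisections, then $\sigma(S')\le\frac14\sigma(S)$.

**Proof.** Number the coordinates so that $w_1(S)\ge\dots\ge w_n(S)$. Just before the $r$-th bisection, one of the coordinates $1,\dots,r$ is still uncut, so this bisection lowers $\sigma$ by at least $\frac34w_r(S)$. Summing over $r=1,\dots,n$ gives $\sigma(S)-\sigma(S')\ge\frac34\sigma(S)$. ■

**Remark 1.** Equality holds when the weights of $S$ are all equal, so the constant $\frac14$ cannot be improved.

## 3. The Algorithm

The algorithm of [7] grows a binary tree of boxes. Whenever a box $S$ is created, it solves the linear program

$$L(S)=\min\{\Gamma_S(x,y):\ (x,y)\in\Omega,\ x\in S\},$$

with $L(S)=+\infty$ if the program is infeasible. The *incumbent* is the best feasible point seen so far, the solutions of these programs included. A tolerance $\epsilon\ge0$ is given.

**Step 0.** Minimize and maximize each $t_i$ over $\Omega$. These $2n$ values define the root box $R$. Compute $L(R)$ and set $j=1$.

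**Step 1.** Select a leaf $S_j$ with least $L$, and put $\Gamma_j=L(S_j)$. Let $z_j$ be the incumbent and $\psi_j=\psi(z_j)$. Stop if $\psi_j-\Gamma_j\le\epsilon$.

**Step 2.** Bisect $S_j$, attach the two halves as its children, and solve their linear programs. Increase $j$ by one and return to Step 1.

**Remark 2.** In [7] a leaf is discarded, or fathomed, once its lower bound reaches $\psi_j-\epsilon$. Since $\psi_j$ never increases, such a leaf can be selected in Step 1 only when the algorithm stops. Keeping these leaves therefore changes none of the bisections. The proof below also applies if, for $\epsilon>0$, the fathoming and stopping tests are made strict.

### 3.1. Convergence

**Theorem 3.1** For any $\epsilon\ge0$ and any way of breaking ties, the iterations performed satisfy the following.

(i) $\Gamma_1\le\Gamma_2\le\dots\le\psi^*\le\dots\le\psi_2\le\psi_1$.

(ii) $\psi_j-\Gamma_j\le\sigma(S_j)$. If $S_{j'}$ is a descendant of $S_j$ lying $n$ levels below it, then

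$$\psi_{j'}-\Gamma_{j'}\le\sigma(S_{j'})\le\tfrac14\sigma(S_j).$$

(iii) For every integer $\nu\ge0$,

$$\psi_j-\Gamma_j\le4^{-\nu}\sigma(R)\qquad\text{whenever } j\ge2^{n\nu}.\tag{3}$$

Consequently, if $\epsilon>0$, the algorithm stops after finitely many iterations with $\psi_j-\Gamma_j\le\epsilon$. If $\epsilon=0$, either it stops with $\psi_j=\Gamma_j=\psi^*$, or $\psi_j-\Gamma_j$ converges to $0$.

**Proof.** (i) The incumbent is feasible and never gets worse, which gives the inequalities for $\psi_j$. The leaves cover $R$, so one of them contains the $x$-part of an optimal point. By Theorem 2.1(a), that leaf has $L\le\psi^*$, and hence $\Gamma_j\le\psi^*$. By Theorem 2.1(b), the children of $S_j$ have $L\ge L(S_j)$, and hence $\Gamma_{j+1}\ge\Gamma_j$.

(ii) Let $z$ be the solution found for the linear program of $S_j$. Then $\psi_j\le\psi(z)$, so Theorem 2.1(a) gives

$$\psi_j-\Gamma_j\le\psi(z)-\Gamma_{S_j}(z)\le\sigma(S_j).$$

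The last inequality in (ii) is Lemma 2.1.

(iii) The nodes $S_1,\dots,S_j$ are distinct, and a binary tree has fewer than $2^{n\nu}$ nodes of depth less than $n\nu$. Thus some $S_l$ with $l\le j$ has depth at least $n\nu$. By (i), (ii) and $\nu$ applications of Lemma 2.1,

$$\psi_j-\Gamma_j\le\psi_l-\Gamma_l\le\sigma(S_l)\le4^{-\nu}\sigma(R).$$

If $\epsilon>0$, choose $\nu$ with $4^{-\nu}\sigma(R)<\epsilon$. The algorithm then stops no later than iteration $2^{n\nu}$. If $\epsilon=0$, a stop forces $\psi_j=\Gamma_j=\psi^*$ by (i), and otherwise (3) applies for every $\nu$. ■

Taking $\nu=\lfloor(\log_2j)/n\rfloor$ in (3) gives the rate announced above.

**Corollary 3.1** At every iteration $j$, we have $\ 0\le\psi_j-\psi^*\le\psi_j-\Gamma_j\le4\,\sigma(R)\,j^{-2/n}$. ■

### 3.2. An Example

For $S_j$ and $S_{j'}$ as in (ii), the printed form of [7, Theorem 4.1(ii)] is

$$\psi_{j'}-\Gamma_{j'}\le\tfrac14(\psi_j-\Gamma_j).\tag{4}$$

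We show that (4) is false, and remains false if $\frac14$ is replaced by any constant less than one.

Take $n=2$, $k=0$, $\epsilon<\frac14$ and $\psi(x)=-x_1^2-x_2^2$, with the unit vectors as conjugate directions. Let $\Omega$ be the triangle with vertices $(0,0)$, $(0,1)$ and $z=(4,\frac12)$. Then $R=[0,4]\times[0,1]$. Step 0 finds the optimal vertex $z$ when it maximizes $x_1$, so $\psi_j=-\frac{65}4$ for all $j$.

For $S=[a,4]\times[0,1]$ with $0\le a\le4$, formula (2) gives

$$\Gamma_S(x)=-(a+4)x_1-x_2+4a .$$

The values of this function at the three vertices of $\Omega$ are $4a$, $4a-1$ and $-\frac{33}2$. Since $z\in S$, we get $L(S)=-\frac{33}2$. The run begins as follows.

| $j$ | $S_j$ | $w_1,\ w_2$ | $\sigma(S_j)$ | $\psi_j-\Gamma_j$ |
|---|---|---|---|---|
| 1 | $[0,4]\times[0,1]$ | $4,\ 1/4$ | $17/4$ | $1/4$ |
| 2 | $[2,4]\times[0,1]$ | $1,\ 1/4$ | $5/4$ | $1/4$ |
| 3 | $[3,4]\times[0,1]$ | $1/4,\ 1/4$ | $1/2$ | $1/4$ |

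**Table 3-1**

These selections are forced. The other leaves, $[0,2]\times[0,1]$ and $[2,3]\times[0,1]$, have $L\ge-10$, because their affine envelopes agree with $\psi$ at their vertices, where $\psi\ge-10$. Thus $S_3$ lies $n$ levels below $S_1$, and the gap has not decreased.

**Remark 3.** Inequality (4) also fails in the worked example of [7]. There the initial gap is $19$, and the selected box $[4,8]\times[2,4]$, of depth two, has gap $-85-(-92)=7>\frac{19}4$.

## 4. Concluding Remarks

The convergence proof rests on three facts: the factors in (1) are nonnegative and do not grow as the box shrinks, $r-1$ cuts cannot touch $r$ coordinates, and a binary tree has few nodes of small depth. It does not use the envelope property, Theorem 2.1(c). It treats $k=0$ and $k>0$ together, and allows boxes of zero volume. The bound (3) depends on the problem only through $n$ and $\sigma(R)$.

## 5. References

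1. Balakrishnan, V., Boyd, S. and Balemi, S. (1991). Branch and Bound Algorithm for Computing the Minimum Stability Degree of Parameter-Dependent Linear Systems. Int. J. Robust and Nonlinear Control 1 295-317.

2. Boyd, S., Ghosh, A. and Magnani, A. (2003). Branch and Bound Methods. Notes for EE392o, Stanford University.

3. Del Pia, A. (2019). Subdeterminants and Concave Integer Quadratic Programming. arXiv:1810.02763.

4. Falk, J.E. and Hoffman, K.L. (1976). A Successive Underestimation Method for Concave Minimization Problems. Mathematics of Oper. Res. 1 251-259.

5. Falk, J.E. and Soland, R.M. (1969). An Algorithm for Separable Nonconvex Programming Problems. Management Sci. 15 550-569.

6. Horst, R. and Tuy, H. (1996). Global Optimization: Deterministic Approaches, 3rd ed. Springer-Verlag, Berlin.

7. Kalantari, B. and Rosen, J.B. (1986). An Algorithm for Global Minimization of Linearly Constrained Concave Quadratic Functions. Report DCS-TR-147 (revised May 1986), Rutgers University. Journal version: Mathematics of Oper. Res. 12 (1987) 544-561. All statements and theorem numbers cited here refer to the report.

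8. Kearfott, B. (1978). A Proof of Convergence and an Error Bound for the Method of Bisection in $\mathbb R^n$. Math. Comp. 32 1147-1153.

9. Maranas, C.D. and Floudas, C.A. (1994). Global Minimum Potential Energy Conformations of Small Molecules. J. Global Optimization 4 135-170.

10. Rosen, J.B. and Pardalos, P.M. (1986). Global Minimization of Large-Scale Constrained Concave Quadratic Problems by Separable Programming. Mathematical Programming 34 163-174.

11. Vavasis, S.A. (1992). Approximation Algorithms for Indefinite Quadratic Programming. Mathematical Programming 57 279-311.
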